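# Linear Bandits with Betting: Exploration Is Paid for Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler divides $K$ coins among the arms of a bandit in each of $T$ rounds, and all bets in a round are settled on the same outcome. We study this game for an arbitrary finite set of arms in $\mathbb R^d$. The payoffs lie in $[0,1]$, are affine in the arm, are fixed by an oblivious adversary, and are observed exactly. We give a computationally inefficient algorithm whose regret, summed over all coins, is $\tilde O(K\sqrt{dT}+d\sqrt T)$, whatever the number of arms. For $T\ge d^3$ this is optimal up to logarithmic factors in the worst case over arm sets. The first term is the worst-case regret of $K$ coins with full information. The second is the worst-case regret of a *single* coin with bandit feedback.

## 1. Introduction

In the betting game of Niculescu-Mizil (2009), a gambler spreads $K$ coins over a row of slot machines in every round. Each machine played produces one payoff, which is multiplied by the stake. For a fixed set of independent machines, regret $O(K+\ln T)$ is achievable, so the cost of exploration is added to the cost of the stake rather than multiplied by it.

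This paper asks whether that remains true when the machines are far too numerous to try, but are related through $d$ features. They may be, for example, the paths in a network with $d$ edges. The arms form a finite set $A\subset\mathbb R^d$, and in each round one affine function gives the payoffs of all of them. Equivalently, $K$ cooperating learners face the same linear bandit and pool their observations after each round.

The benchmark is to bet every coin on the best fixed arm. Ignoring logarithms, the worst-case regret of one coin is $\sqrt{dT}$ with full information and $d\sqrt T$ with bandit feedback. Stacking all coins on one arm therefore gives $Kd\sqrt T$. Spreading them independently and averaging the usual estimates gives $K\sqrt{dT}+d\sqrt{KT}$. This may look like the best possible, since $d\sqrt{KT}$ is the regret of a gambler who plays the $KT$ coins one at a time, with a fresh sample for each.

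We show that the correct rate, up to logarithmic factors and for $T\ge d^3$, is

$$K\sqrt{dT}+d\sqrt T .$$

The upper bound holds for every finite arm set and every horizon. Average regret $\varepsilon$ per coin is thus reached after $\tilde O\big((d+d^2/K^2)/\varepsilon^2\big)$ rounds. In the worst case $K$ learners are about $K^2$ times faster than one, until $K\approx\sqrt d$, where they reach the full-information rate. Sharing one sample per round can be much better than receiving independent samples.

The reason is that some coins can *learn the current round's payoff function* on the arms being played, leaving the others only a small residual to estimate. With $K\ll d$ this is impossible for a general distribution on the arms. Our main technical result is that, for $0<\lambda\le1$, every distribution splits, at an entropy cost of about $\lambda d$, into pieces on which $K\le d$ samples determine any bounded affine function, up to an additive constant, with squared error $\tilde O(1/(\lambda K))$.

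## 2. Related work

Dani et al. (2007) studied the price of bandit information in linear optimization, and Bubeck et al. (2012) proved the upper bound $O(d\sqrt{T\ln T})$ for one coin. Cesa-Bianchi et al. (2019) studied cooperating learners facing common payoffs on unrelated arms, and Ito et al. (2020) treated linear payoffs. On a complete network the latter work gives $\tilde O(K\sqrt{dT}+d\sqrt{KT})$, the best earlier bound we know for our problem. Chan et al. (2021) consider parallel plays with independent noise.

On convex domains, several evaluations per round give directional derivatives (Agarwal et al., 2010; Duchi et al., 2015), and sparse gradients can be recovered from few of them (Wang et al., 2018). These methods query points of the learner's choosing, typically very close together. Our coins must go on actual arms, and randomly rounding a point to an arm can add noise of constant size to every observation.

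We borrow several ideas. The outer algorithm is continuous exponential weights with local estimates (Abernethy et al., 2008; Bubeck & Eldan, 2015), and it uses a Gaussian comparison theorem of Bizeul and Klartag (2025). The estimator combines control variates with a multilevel sum (Giles, 2008) and with learning from a net under a known distribution (Benedek & Itai, 1991). Entropy-efficient decompositions of measures appear in Eldan (2020). Restricting or reweighting a low-rank object is central to Lovett (2016) and Barak et al. (2017). Jiang et al. (2020) analyze inner products of log-concave vectors through third moments; our Lemma 2 has a similar aim, without log-concavity. The lower bound follows the approach to information-constrained estimation of Barnes et al. (2020).

## 3. Main Result

Let $A\subset\mathbb R^d$ be finite, and let $\mathcal F$ be the set of affine functions that map $A$ into $[0,1]$. An adversary fixes $r_1,\dots,r_T\in\mathcal F$. The gambler knows $A$ and $T$. In round $t$ the gambler chooses arms $a_{t,1},\dots,a_{t,K}\in A$ simultaneously, with repetitions allowed, and then sees the values $r_t(a_{t,i})$. The regret is

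$$R(T)=K\max_{a\in A}\sum_{t=1}^T r_t(a)-\mathbb E\sum_{t=1}^T\sum_{i=1}^K r_t(a_{t,i}).$$

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The Euclidean norm is $|\cdot|$, the trace norm is $\|\cdot\|_1$, and $P_E$ is the orthogonal projection onto $E$. A net of a set is always a subset of it.

By passing to the affine hull and applying John's theorem, we may assume that $\operatorname{conv}A$ contains the unit ball and lies in the ball of radius $d$. Then $|\nabla r|\le1/2$ for $r\in\mathcal F$. Put $K_0=\min(K,d)$. If $T<d$, the bound we want is trivial. If $K_0<6$, it follows by stacking the coins and using Bubeck et al. (2012). So assume $6\le K_0\le d\le T$, and set

$$L=\ln T,\qquad \delta=T^{-5},\qquad n=\lfloor K_0/6\rfloor,\qquad J=\lceil\log_2K_0\rceil,\qquad \lambda_j=2^{j-J}.$$

We use four known facts. In the first two, $X$ is a log-concave vector in $\mathbb R^d$ with mean zero and identity covariance.

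* **(F1)** For a standard Gaussian $G$ and any gauge $\|\cdot\|$, not necessarily symmetric, $\mathbb E\|G\|\lesssim(\ln d)\,\mathbb E\|X\|$ (Bizeul & Klartag, 2025, Theorem 1.5 and Corollary 1.6).
* **(F2)** There is an absolute $c_0\in(0,1]$ such that $\ln\mathbb Ee^{\langle v,X\rangle}\le|v|^2$ whenever $|v|\le c_0$. This follows from the exponential tails of log-concave laws (Lovász & Vempala, 2007).
* **(F3)** With probability $1-\delta$, the average of $n$ i.i.d. vectors with $|\zeta|\le b$ is within $C\big(\sqrt{L\,\mathbb E|\zeta|^2/n}+bL/n\big)$ of its mean (Pinelis, 1994).
* **(F4)** Given $N$ losses with values in $[0,1]$ and $n$ i.i.d. samples, with probability $1-\delta$ the empirical minimizer has risk at most $C\big(\text{best risk}+\ln(N/\delta)/n\big)$. This is the multiplicative Chernoff bound with a union bound.

The algorithm keeps a log-concave law $\mu$ on $\operatorname{conv}A$, with mean $m$ and covariance $\Sigma$. From it we build two objects.

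*Labelled arms.* Let $\mathcal K=\Sigma^{-1/2}(\operatorname{conv}A-m)$. By (F1) for the gauge of $\mathcal K$ and Markov's inequality, there is $\Lambda\lesssim L$ such that the symmetric convex set

$$\Lambda\mathcal K\cap(-\Lambda\mathcal K)\cap\{|y|\le20\sqrt d\}$$

has Gaussian measure at least $0.99$. Let $G$ be a standard Gaussian conditioned on this set. By Cauchy–Schwarz, its covariance satisfies $\Gamma\succeq I/2$. Draw an arm $a$ with $\mathbb E[a\mid G]=m+\Sigma^{1/2}G/\Lambda$. Let $p$ be the law of $a$, and label each arm by $\xi(a)=\mathbb E[G\mid a]$. Then

$$\mathbb E_pa=m,\qquad \mathbb E_p\xi=0,\qquad |\xi|\le20\sqrt d,\qquad \Lambda\Gamma^{-1}\,\mathbb E_p[\xi r]=\Sigma^{1/2}\nabla r\quad(r\in\mathcal F).\tag{1}$$

Anderson's and Jensen's inequalities give $\mathbb E_pe^{\langle v,\xi\rangle}\le e^{|v|^2/2}$. By the variational formula for relative entropy, every law $q$ therefore satisfies

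$$\mathrm{KL}(q\|p)\ge\tfrac12|\mathbb E_q\xi|^2.\tag{2}$$

*A tree of clusters.* A cluster is a law on $A$. The root, at level $0$, is $p$. Each cluster at level $j\le J$ is a finite mixture of its children, and the clusters at level $J+1$ are single arms. Lemma 7 specifies the mixtures. Descending according to the mixture weights gives a random path $q_0,\dots,q_{J+1}$ that ends at an arm $a\sim p$. The vectors $g_j=\mathbb E_{q_j}\xi$ form a martingale from $0$ to $\xi(a)$.

In each round the algorithm places all its coins inside one cluster and processes the payoffs in two phases. The first fits the payoff function on that cluster. The second corrects the error of the fit. Let $B=CL^{15}(1+\sqrt d/K_0)$ with $C$ a large absolute constant, and let $\eta=c_0\sqrt{d/T}/B$.

> **Algorithm 1**
>
> Let $\mu_1$ be uniform on $\operatorname{conv}A$. For $t=1,\dots,T$:
>
> 1. From $\mu_t$ compute $m_t,\Sigma_t,\Lambda,\Gamma$, the labels and the tree.
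> 2. Draw $j$ uniformly from $\{0,\dots,J\}$ and descend to a cluster $q=q_j$.
> 3. Continue from $q$ along $6n$ independent paths. Each gives an increment $w=g_{j+1}-g_j$ and an arm $a$. Bet one coin on each of these arms, and any remaining coins on the first. Observe the payoffs and group the paths into $3n$ pairs.
> 4. PHASE 1: From $2n$ pairs compute $\hat r\in\mathcal F$ by Lemma 6. If $j=0$, take $\hat r=0$.
> 5. PHASE 2: With $f=r_t-\hat r$ and the other $n$ pairs $(w_i,a_i),(w_i',a_i')$, compute
> $$Z=\mathbb E[w\,\hat r(a)\mid q,\hat r]+\frac1n\sum_{i=1}^nw_i\big(f(a_i)-f(a_i')\big),$$
> where the expectation is over a fresh path from $q$.
> 6. Set $\hat u_t=(J+1)\Lambda\Gamma^{-1}Z$. If $|\hat u_t|>B$, replace it by $0$.
> 7. Set $\mu_{t+1}(dy)\propto\exp\big(\eta\langle\hat u_t,\Sigma_t^{-1/2}(y-m_t)\rangle\big)\,\mu_t(dy)$.

**Theorem 1** *For every finite $A\subset\mathbb R^d$, every $K\ge1$ and $T\ge2$, and every fixed sequence $r_1,\dots,r_T\in\mathcal F$, the strategy above satisfies*

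$$R(T)\lesssim(\ln T)^{16}\big(K\sqrt{dT}+d\sqrt T\big).$$

**Proof:** We first identify the clusters on which Phase 1 succeeds. We then build a tree out of such clusters, bound the error in Phase 2, and sum over rounds.

**Stable laws.** Let $h(s)=s-\ln(1+s)$. This function is convex and $h(s)\ge\min(s^2,|s|)/4$. A random vector $x\in\mathbb R^k$ on a finite probability space with law $q$ is *$\lambda$-stable* if $\mathbb E_qx=0$, $\operatorname{Cov}_qx\preceq I$, and every law $q'$ on that space satisfies

$$\operatorname{tr}h(\Delta)\le\mathrm{KL}(q'\|q)/\lambda,\qquad\text{where }\Delta=\operatorname{Cov}_{q'}x-\operatorname{Cov}_qx.$$

By Jensen's inequality in an eigenbasis of the compression of $\Delta$, orthogonal projections of $x$ are also $\lambda$-stable. For $0<\phi\le1$ we have $|s|\le\phi+4h(s)/\phi$, and hence

$$\|\Delta\|_1\le\phi k+\frac{4\,\mathrm{KL}(q'\|q)}{\lambda\phi}.\tag{3}$$

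**Lemma 1** *Let $y$ and $\xi$ be vector-valued functions on a finite set with law $p$. Let $\lambda,\theta>0$ and $c\ge0$, let $g$ be a vector, and let $q$ minimize*

$$\Phi(q)=\mathrm{KL}(q\|p)+\lambda\ln\det\big(I+\operatorname{Cov}_q(y)/\theta\big)-c\,|\mathbb E_q\xi-g|^2.$$

*Then $x=(\operatorname{Cov}_qy+\theta I)^{-1/2}(y-\mathbb E_qy)$ is $\lambda$-stable under $q$, and $\mathrm{KL}(q'\|q)\ge c\,|\mathbb E_{q'}\xi-\mathbb E_q\xi|^2$ for all $q'$.*

*Proof.* Entropy has infinite slope at the boundary of the simplex. So $q$ has the same support as $p$, and the derivative of $\Phi$ along that simplex vanishes at $q$. For $q'$ on this support, $\Phi(q')-\Phi(q)$ is then the sum of the first-order Taylor remainders of the three terms:

$$0\le\mathrm{KL}(q'\|q)-\lambda\big(\operatorname{tr}h(\Delta)+|\mathbb E_{q'}x|^2\big)-c\,|\mathbb E_{q'}\xi-\mathbb E_q\xi|^2.$$

For any other $q'$ the divergence is infinite. $\square$

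We call a cluster $q$ *$\lambda$-stable* if $x=(\operatorname{Cov}_qa+I/d)^{-1/2}(a-\mathbb E_qa)$ is $\lambda$-stable.

**Inner products of stable vectors.** The danger in Phase 1 is a large family of payoff functions that differ only on rare arms, which a small sample would miss. The next lemma is the key to ruling this out.

**Lemma 2** *Let $x,z\in\mathbb R^k$ be independent and respectively $\lambda$-stable and $\lambda'$-stable, where $\lambda,\lambda'\le1$ and $\lambda\lambda'k\ge1$. Let $Y=\langle x,z\rangle/\sqrt k$. For an absolute constant $C_0\ge1$ and all $0<\phi\le1$,*

$$\mathbb E\big(|Y|-\phi^{-3}\big)_+^2\le C_0\phi.$$

*Proof.* Since $-x$ is also stable, it suffices to show $\mathbb E\psi(Y)\lesssim\phi$, where $\psi(y)=(y-\phi^{-3})_+^2$. Let $q,\nu$ be the two laws, and put $\alpha=\phi\lambda k/4$ and $\beta=\phi\lambda'k/4$. Then $\alpha,\beta\ge\phi/4$ and $\alpha\beta\ge\phi^2k/16$.

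Write $\mathbb E'$ and $\operatorname{Cov}'$ for moments under another product law $q'\otimes\nu'$, and define

$$\mathcal C=\frac{\mathrm{KL}(q'\|q)}\alpha+\frac{\mathrm{KL}(\nu'\|\nu)}\beta,\qquad Y_0=\frac{\langle x-\mathbb E'x,\,z-\mathbb E'z\rangle}{\sqrt k},\qquad Y_1=Y-Y_0.$$

Thus $Y_1=\mathbb E'[Y\mid x]+\mathbb E'[Y\mid z]-\mathbb E'Y$, which is orthogonal to $Y_0$.

Let $\Delta_x,\Delta_z$ be the changes of covariance, and let $N$ be the negative part of $\Delta_x$. Then $0\preceq N\preceq I$ and $\operatorname{Cov}'x\succeq\operatorname{Cov}x-N$. The last matrix has operator norm at most $1$, so

$$\operatorname{tr}(\operatorname{Cov}'x\operatorname{Cov}'z)\ge\operatorname{tr}(\operatorname{Cov}x\operatorname{Cov}z)-\|\Delta_x\|_1-\|\Delta_z\|_1.$$

Dividing by $k$ and using (3),

$$\mathbb E'Y^2\ge\mathbb E'Y_0^2\ge\mathbb EY^2-2\phi-\mathcal C.\tag{4}$$

Put $\Psi(y)=y^2-\psi(y)/2\ge y^2/2$. From now on let $q'$, $\nu'$ and a matrix $M\succ0$ minimize

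$$\mathcal J=\mathcal C+\mathbb E'\Psi(Y)+\frac\phi k\Big[\operatorname{tr}M(\operatorname{Cov}'x+I)+\operatorname{tr}M^{-1}(\operatorname{Cov}'z+I)\Big].$$

The minimum exists because $\mathcal J$ is coercive in $M$. Comparison with $(q,\nu,I)$ gives

$$\mathcal J\le\mathbb EY^2-\tfrac12\mathbb E\psi(Y)+4\phi\le5.$$

Together with (4), this shows $\mathbb E\psi(Y)\le\mathbb E'\psi(Y)+12\phi$. It remains to prove $\mathbb E'\psi(Y)\lesssim\phi$. Note that $\mathcal C\le5$ and $\mathbb E'Y^2\le10$, and that by (3) both new covariances have trace at most $7k$. We use three optimality conditions.

*(i) Varying one law.* Let $V(x)=\mathbb E'[Y^2\mid x]$ and

$$U(x)=\mathbb E'[\Psi(Y)\mid x]+\tfrac\phi k(x-\mathbb E'x)^\top M(x-\mathbb E'x)\ge V(x)/2.$$

A covariance is at most the second moment about any fixed point. Hence, with the function $U$ held fixed, $q'$ minimizes $\mathrm{KL}(\cdot\|q)/\alpha$ plus the mean of $U$, and this minimum is at most $5$. The Gibbs formula gives $q'\le q\,e^{\alpha(5-U)}$. Thus $\mathbb P'(U>5+s)\le e^{-\alpha s}$, and $\mathbb E'V^2\lesssim\phi^{-2}$. The same holds with $z$ in place of $x$.

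It follows that $\mathbb E'Y_1^4\lesssim\phi^{-2}$. Also $\mathbb E'[Y_0^2\mid x]\le2V(x)+20$, and likewise given $z$. Applying Cauchy–Schwarz, separately to the three summands of $Y_1$ in the first term below, we get

$$\big|\mathbb E'[Y^2Y_0]-\mathbb E'Y_0^3\big|\le2\big|\mathbb E'[Y_0^2Y_1]\big|+\big|\mathbb E'[Y_0Y_1^2]\big|\lesssim\phi^{-1}.\tag{5}$$

*(ii) Varying one law together with $M$.* Replacing $M$ by $M^{1/2}e^HM^{1/2}$, with $H$ symmetric, turns the bracket in $\mathcal J$ into $\operatorname{tr}e^HS+\operatorname{tr}e^{-H}S'$, where

$$S=M^{1/2}(\operatorname{Cov}'x+I)M^{1/2},\qquad S'=M^{-1/2}(\operatorname{Cov}'z+I)M^{-1/2}.$$

Stationarity gives $S=S'$. Work in an orthonormal basis in which $S=\operatorname{diag}(s_i)$. Then

$$\sum_is_i^2=\operatorname{tr}\big[(\operatorname{Cov}'x+I)(\operatorname{Cov}'z+I)\big]\le25k.$$

Let $x_i$ and $z_i$ be the coordinates of $M^{1/2}(x-\mathbb E'x)$ and $M^{-1/2}(z-\mathbb E'z)$. Each has variance at most $s_i$, and $Y_0=\sum_ix_iz_i/\sqrt k$. Put $t_{ijl}=\mathbb E'x_ix_jx_l$ and $t'_{ijl}=\mathbb E'z_iz_jz_l$.

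Fix $i$. Replace $q'$ by $(1+\varepsilon x_i)q'$ and $M$ by $M^{1/2}e^{\varepsilon H}M^{1/2}$. The matrix $S$ changes by $\varepsilon(t_{ijl})_{jl}$ minus a positive semidefinite term of order $\varepsilon^2$. The term $\mathbb E'\Psi(Y)$ is linear in $\varepsilon$. The coefficient of $\varepsilon^2$ in $\mathcal J$ must be nonnegative, so

$$\frac{s_i}{2\alpha}+\frac\phi k\sum_{j,l}\Big(\frac{s_j+s_l}2H_{jl}^2+H_{jl}t_{ijl}\Big)\ge0.$$

Taking $H_{jl}=-t_{ijl}/(s_j+s_l)$ gives

$$\sum_{j,l}\frac{t_{ijl}^2}{s_j+s_l}\le\frac{ks_i}{\alpha\phi}.$$

The tensor $t$ is symmetric, so at the price of a factor $3$ we may sum only over triples with $s_j,s_l\le s_i$. Therefore

$$\sum_{i,j,l}t_{ijl}^2\le\frac{6k}{\alpha\phi}\sum_is_i^2\le\frac{150k^2}{\alpha\phi}.$$

The same holds for $t'$ with $\beta$ in place of $\alpha$. By independence,

$$|\mathbb E'Y_0^3|=k^{-3/2}\Big|\sum_{i,j,l}t_{ijl}t'_{ijl}\Big|\lesssim\frac{\sqrt k}{\phi\sqrt{\alpha\beta}}\lesssim\phi^{-2}.\tag{6}$$

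*(iii) Varying both laws.* Keep $M$ fixed and use $(1+\varepsilon x_i)q'$ and $(1+\varepsilon'z_i)\nu'$. The second-order condition implies

$$\frac{\varepsilon^2s_i}{2\alpha}+\frac{\varepsilon'^2s_i}{2\beta}+\varepsilon\varepsilon'\,\mathbb E'[\Psi(Y)x_iz_i]\ge0\qquad\text{for all }\varepsilon,\varepsilon'.$$

So $|\mathbb E'[\Psi(Y)x_iz_i]|\le s_i/\sqrt{\alpha\beta}$. Since $\sum_is_i\le5k$, summing gives

$$|\mathbb E'[\Psi(Y)Y_0]|\lesssim\phi^{-1}.\tag{7}$$

Now $\psi(y)=2(y^2-\Psi(y))$, so (5)–(7) give $\mathbb E'[\psi(Y)Y_0]\lesssim\phi^{-2}$. Where $\psi(Y)>0$, either $Y_0\ge Y/2\ge\phi^{-3}/2$ or $Y<2Y_1$. In both cases

$$\tfrac12\phi^{-3}\psi(Y)\le\psi(Y)Y_0+4|Y_1|^3.$$

Taking expectations yields $\mathbb E'\psi(Y)\lesssim\phi$. $\square$

**Covering numbers.** We need two covering bounds. Both are proved by removing half of the remaining dimensions at a time.

**Lemma 3** *Let $U\subset\mathbb R^d$ and $b\ge1$. Suppose that for every subspace $F\ne0$ and every finitely supported law $\nu$ on $U$ there are a law $\nu'$ and a subspace $E\subset F$ with*

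$$\mathrm{KL}(\nu'\|\nu)\le b,\qquad\dim E\ge\tfrac12\dim F,\qquad\operatorname{tr}(P_E\operatorname{Cov}_{\nu'}u)\le\rho^2.$$

*Then $U$ has an $8\rho\sqrt L$-net of size $e^{O(bL)}$.*

*Proof.* Let $\nu$ be uniform on a finite subset of $U$ whose points are more than $8\rho\sqrt L$ apart, and start with $F=\mathbb R^d$. The event $|P_E(u-\mathbb E_{\nu'}u)|\le2\rho$ has $\nu'$-probability at least $3/4$. By data processing, its $\nu$-probability is at least $e^{-2(b+1)}$. Condition $\nu$ on this event, replace $F$ by the orthogonal complement of $E$ in $F$, and repeat.

After at most $1+\log_2d\le4L$ steps we have $F=0$. What remains has mass $e^{-O(bL)}$ under the original law and diameter at most $8\rho\sqrt L$, so it is a single point. Thus every such separated set has size $e^{O(bL)}$, and a maximal one is a net. $\square$

In the next two lemmas, $x\in\mathbb R^d$ is $\lambda$-stable under $q$, with $\lambda\le1$, and $\Theta=I-\operatorname{Cov}_qx$.

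**Lemma 4** *Let $0<\varepsilon\le1$. Suppose that every $u\in U$ satisfies $|\langle u,x\rangle|\le1$ almost surely and $u^\top\Theta u\le\varepsilon^2$. Then $U$ has an $O(\varepsilon\sqrt L)$-net of size $\exp O\big(L/(\lambda\varepsilon^2)\big)$.*

*Proof.* Given $F$ of dimension $k$ and a law $\nu$, put $\alpha=\lambda k/16$ and $\beta=1/(\lambda\varepsilon^2)$. Let $q',\nu'$ minimize

$$\mathrm{KL}(q'\|q)/\alpha+\mathrm{KL}(\nu'\|\nu)/\beta+\mathbb E_{q'\otimes\nu'}\langle u,x\rangle.$$

The value at $(q,\nu)$ is $0$, so the two divergences are at most $\alpha$ and $\beta$. Let $S_x,S_u$ be the new covariances. Perturbing both laws by centered linear functions, as in (iii), gives

$$|v^\top S_xS_uw|\le|S_x^{1/2}v|\,|S_u^{1/2}w|/\sqrt{\alpha\beta}\qquad\text{for all }v,w.$$

Hence $S_u^{1/2}S_xS_u^{1/2}\preceq I/(\alpha\beta)$.

By stability and $h(-1/2)>1/8$, fewer than $k/2$ eigenvalues of $S_x+\Theta=I+\Delta$ are below $1/2$. Let $E$ be the intersection of $F$ with the span of the other eigenvectors. Then $\dim E\ge k/2$ and $P_E\preceq2(S_x+\Theta)$. The matrix $S_u^{1/2}P_ES_u^{1/2}$ has rank at most $k$ and is dominated by $2I/(\alpha\beta)+2S_u^{1/2}\Theta S_u^{1/2}$. Its trace is therefore at most $2k/(\alpha\beta)+2\varepsilon^2=34\varepsilon^2$. Apply Lemma 3. $\square$

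**Lemma 5** *There is $\tau\in(0,1)$, with $\tau\gtrsim L^{-7/2}$, such that*

$$U=\big\{u:\ |u|\le1,\ \ \mathbb E|\langle u,x\rangle|+(u^\top\Theta u)^{1/2}\le\tau\big\}$$

*has a $\frac14$-net of size $\exp O(L^2/\lambda)$.*

*Proof.* Put $\rho=1/(32\sqrt L)$, $\phi=\rho^2/(64C_0)$ and $\tau=\phi^3\rho/8$. We verify the hypothesis of Lemma 3 with $b=O(L/\lambda)$. Let $k=\dim F$. If $k\le1/\lambda$, cover the unit ball of $F$ by $(3/\rho)^k$ balls of radius $\rho$, condition $P_Fu$ on the most likely one, and take $E=F$.

Otherwise let $\lambda'=1/(\lambda k)$ and $\theta=\rho^2/(64k)$. Let $\nu'$ be the minimizer in Lemma 1 for the base law $\nu$, the vector $P_Fu$, and the parameters $\lambda',\theta$ and $c=0$. Comparison with $\nu$ gives

$$\mathrm{KL}(\nu'\|\nu)\le\lambda'k\ln(1+1/\theta)\lesssim L/\lambda.$$

Let $S$ be the covariance of $P_Fu$ under $\nu'$, as an operator on $F$. The vector $z=(S+\theta I)^{-1/2}P_F(u-\mathbb E_{\nu'}u)$ is $\lambda'$-stable. Under $q\otimes\nu'$, put $X=\langle u,x\rangle$ and $Y=\langle P_Fx,z\rangle/\sqrt k$. Since $\mathbb E|X|\le\tau$ and $\mathbb EX^2\le1$, Lemma 2 gives

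$$\mathbb E[XY]\le\phi^{-3}\tau+\sqrt{C_0\phi}=\rho/4.$$

On the other hand, $\mathbb E|z|\le\sqrt k$, so

$$\mathbb E[XY]=\frac{\mathbb E\,u^\top(I-\Theta)z}{\sqrt k}\ge\frac{\operatorname{tr}S(S+\theta I)^{-1/2}}{\sqrt k}-\tau\ge\frac{\operatorname{tr}S^{1/2}}{\sqrt k}-\sqrt{k\theta}-\tau.$$

Hence $\operatorname{tr}S^{1/2}\le\rho\sqrt k/2$. The $\lceil k/2\rceil$ smallest eigenvalues of $S$ thus sum to at most $2(\operatorname{tr}S^{1/2})^2/k\le\rho^2$. Let $E$ be the span of their eigenvectors. $\square$

**Error in Phase 1.** We can now fit the payoff function.

**Lemma 6** *Let $q$ be a $\lambda$-stable cluster, with $\lambda\le1$. There is a rule that takes the values of an unknown $r\in\mathcal F$ on $2n$ pairs of independent draws from $q$ and returns $\hat r\in\mathcal F$ such that, with probability at least $1-2\delta$,*

$$\operatorname{Var}_q(r-\hat r)\lesssim\frac{L^{23}}{\lambda n}.$$

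*Proof.* Represent $r$ by $u=(\operatorname{Cov}_qa+I/d)^{1/2}\nabla r$, so that $r(a)-\mathbb E_qr=\langle u,x\rangle$. Let $U$ be the set of vectors representing members of $\mathcal F$. They satisfy $|\langle u,x\rangle|\le1$, $u^\top\Theta u\le1/(4d)$ and $|u|\le1$. A pair of draws reveals $D=x-x'$ and $\langle u,D\rangle\in[-1,1]$.

Let $\kappa=\tau^2/(16C_1)$, with $C_1\ge1$ the absolute constant found below, and put $\varepsilon^2=L/(\kappa\lambda n)\ge1/d$. If $\varepsilon>1$ the claim is trivial. Otherwise $\kappa n\ge L$, and Lemma 4 gives a net of $U$ of radius $\varepsilon_1=O(\varepsilon\sqrt L)$ and size $e^{O(\kappa n)}$. Put $\varepsilon_2=\varepsilon_1/\sqrt\kappa$.

Using the first $n$ pairs, choose $u_1$ in this net to minimize the empirical frequency of $|\langle u_1-u,D\rangle|>\varepsilon_2$. By Chebyshev's inequality the best net point has risk at most $2\kappa$. By (F4), with probability $1-\delta$ the true vector lies in

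$$U_1=\big\{u'\in U:\ \mathbb P(|\langle u'-u_1,D\rangle|>\varepsilon_2)\le C_1\kappa\big\},$$

where $C_1$ does not depend on $\kappa$.

If $w$ is a difference of two points of $U_1$, then Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E|\langle w,x\rangle|\le\mathbb E|\langle w,D\rangle|\le2\varepsilon_2+2\sqrt{C_1\kappa}\,|w|=2\varepsilon_2+\tfrac\tau2|w|.$$

Also $w^\top\Theta w\le1/d$. Let $s_0=2(2\varepsilon_2+d^{-1/2})/\tau$. For $s\ge s_0$, consider the part of $U_1$ within distance $s$ of one of its points. After translation and division by $s$, it lies in the set of Lemma 5. It is therefore covered by $\exp O(L^2/\lambda)$ balls of radius $s/2$ centered in $U_1$. Starting from $s=2$ and halving $O(L)$ times gives an $s_0$-net of $U_1$ of size $\exp O(L^3/\lambda)$.

Using the other $n$ pairs, choose $\hat u$ in this net by least squares, and let $\hat r\in\mathcal F$ be represented by $\hat u$. By (F4) for the loss $\langle\hat u-u,D\rangle^2/4$, except with further probability $\delta$,

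$$\operatorname{Var}_q(r-\hat r)\lesssim s_0^2+\frac{L^3}{\lambda n}\lesssim\frac{L^2\tau^{-6}+L^3}{\lambda n}\lesssim\frac{L^{23}}{\lambda n}.\qquad\square$$

**The tree.** Deeper clusters give better fits but have larger label increments. The next lemma shows that the two effects balance. Put $c_j=\frac12-\frac j{4J}$.

**Lemma 7** *The tree can be chosen so that every cluster $q$ at level $j\le J$ has the following properties.*

*(a) If $j\ge1$, then $q$ is $\lambda_j$-stable.*

*(b) $\mathrm{KL}(q'\|q)\ge c_j|\mathbb E_{q'}\xi-\mathbb E_q\xi|^2$ for all $q'$.*

*(c) Given $q_j=q$, with probability at least $1-\delta$ we have $|g_{j+1}-g_j|\le W_j$, where $W_j^2=O(L^2\lambda_jd)$.*

*Proof.* The root satisfies (b) by (2). Let $q$ be a cluster at level $j<J$, and let $g=\mathbb E_q\xi$. We remove children from $q$ one at a time. Suppose the remaining measure is $s\bar q\le q$, where $\bar q$ is a law and $s>0$. Let the next child $q^+$ be the minimizer in Lemma 1 with base law $\bar q$, vector $y=a$, and parameters $\lambda_{j+1}$, $\theta=1/d$ and $c_{j+1}$. Subtract the largest multiple of $q^+$ that leaves a nonnegative measure. The support of the remainder shrinks, so the process ends.

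Lemma 1 gives (a) and (b) for each child. Let $w=\mathbb E_{q^+}\xi-g$. Using (b) for $q$, and then $\Phi(q^+)\le\Phi(\bar q)$,

$$c_j|w|^2\le\mathrm{KL}(q^+\|q)\le\mathrm{KL}(q^+\|\bar q)+\ln\tfrac1s\le c_{j+1}|w|^2+\lambda_{j+1}d\ln(1+d^3)+\ln\tfrac1s.$$

The children removed when $s<\delta$ have total weight below $\delta$. For the others, $c_j-c_{j+1}=1/(4J)$ and $\lambda_jd\ge1/2$ give the bound in (c). At level $J$ we have $\lambda_J=1$, and (c) follows from $|\xi|\le20\sqrt d$. $\square$

**Error in Phase 2.** Condition on the past, on $j$ and $q$, and on $\hat r$. Since $\mathbb Ew=0$, the mean of $Z$ is $\mathbb E[w\,r_t(a)\mid q]$. Averaging over $q$ and $j$, the increments telescope to $\mathbb E_p[\xi r_t]/(J+1)$. By (1), before truncation $\hat u_t$ is an unbiased estimate of

$$u_t=\Sigma_t^{1/2}\nabla r_t.$$

Next we bound its size. Applying (b) to infinitesimal linear tilts gives $\operatorname{Cov}_q\xi\preceq I/(2c_j)\preceq2I$, and hence $\mathbb E[ww^\top\mid q]\preceq2I$. Therefore

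$$\big|\mathbb E[w\chi\mid q]\big|\le\sqrt2\,\sup|\chi|\tag{8}$$

for every scalar random variable $\chi$. In particular the first term of $Z$ has norm at most $\sqrt2$.

Except with probability $2\delta$ we have $\operatorname{Var}_qf\lesssim L^{23}/(\lambda_jn)$. For $j\ge1$ this is Lemma 6, and for $j=0$ it holds because $\lambda_0n\le1$. Except with probability $n\delta$, the summands in $Z$ equal

$$\zeta_i=w_i\big(f(a_i)-f(a_i')\big)\mathbf 1\{|w_i|\le W_j\}.$$

These are i.i.d., with $|\zeta_i|\le2W_j$ and, by (8), $|\mathbb E\zeta_i|\le2\sqrt2$. Moreover

$$\mathbb E|\zeta_i|^2\le2W_j^2\operatorname{Var}_qf\lesssim L^{25}d/n.$$

The factor $\lambda_j$ has cancelled. By (F3), $|Z|\lesssim1+L^{13}\sqrt d/n$ except with total probability $(n+3)\delta$. So the truncation at $B$ occurs with at most this probability. Since always $|Z|\lesssim\sqrt d$, the truncated estimate has bias of norm at most $b$, where

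$$b\lesssim(n+3)\delta L^2\sqrt d\lesssim T^{-2}.$$

**Regret.** Every coin has marginal law $p$, so its expected payoff in round $t$ is $\mathbb Er_t(m_t)$. Let $a^*$ be the best arm, and let $\nu$ be uniform on $(1-\frac1T)a^*+\frac1T\operatorname{conv}A$. Its mean $\bar y$ satisfies $r_t(\bar y)\ge r_t(a^*)-1/T$. Put

$$D_t=\mathrm{KL}(\nu\|\mu_t),\qquad y_t=\Sigma_t^{-1/2}(\bar y-m_t),\qquad\rho_t=r_t(\bar y)-\mathbb Er_t(m_t).$$

Then $D_1=dL$. Since $\eta B\le c_0$, (F2) gives

$$D_{t+1}\le D_t-\eta\langle\hat u_t,y_t\rangle+d/T.$$

The variational formula and (F2) also give $c_0|y_t|\le D_t+1$, and so $\eta|y_t|\le D_t+1$. As $\langle u_t,y_t\rangle=r_t(\bar y)-r_t(m_t)$, we obtain

$$\mathbb ED_{t+1}\le\mathbb ED_t-\eta\rho_t+d/T+b\,(\mathbb ED_t+1).$$

Because $|\rho_t|\le1$ and $b\lesssim T^{-2}$, this recursion first shows $\mathbb ED_t\lesssim TL$ for all $t\le T$. Summing it then gives $\eta\sum_t\rho_t\lesssim dL$. Therefore

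$$R(T)\le K\Big(1+\sum_t\rho_t\Big)\lesssim KLB\sqrt{dT}\lesssim L^{16}\big(K\sqrt{dT}+d\sqrt T\big).\qquad\blacksquare$$

Both terms are necessary, even for stochastic payoffs. The normalizations made for Theorem 1 play no role from here on.

**Theorem 2** *For all $d,K\ge1$ and $T\ge d^3$ there is a set $A\subset\{\pm1\}^d$ on which every algorithm, for some i.i.d. sequence of payoff functions in $\mathcal F$, has expected regret against the arm with the best mean at least*

$$c\Big(K\sqrt{dT}+\frac{d\sqrt T}{\ln4d}\Big),$$

*where $c>0$ is an absolute constant.*

**Proof:** We prove one general bound and apply it to two arm sets. The theorem follows by taking whichever gives the larger value.

**A general bound.** Let $v$ be a symmetric random vector with $|v|=\sqrt d$ and $S=\mathbb Evv^\top\preceq2I$. Let $\zeta$ be centered and independent of $v$. Let $A=-A$ contain at least $3/4$ of the cube, and suppose that $|\langle v+\zeta,a\rangle|\le H$ on $A$. Suppose also that, for some $\kappa\ge1$,

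$$\mathbb E\big|\mathbb E[v\mid P(v+\zeta)]\big|^2\le\kappa\quad\text{for every orthogonal projection $P$ of rank at most $K$.}\tag{9}$$

Put $\varepsilon^2=d/(512\kappa T)$, so that $\varepsilon d\le1/2$. In the instance $\sigma\in\{\pm1\}^d$, the law of $v$ is reweighted by $1+\varepsilon\langle\sigma,v\rangle$, and the payoff is $\frac12+\langle v+\zeta,a\rangle/(2H)$. Its mean is $\frac12+\varepsilon\langle S\sigma,a\rangle/(2H)$. For uniform $\sigma$,

$$\mathbb E\max_{a\in A}\langle S\sigma,a\rangle\ge\mathbb E\big[\sigma^\top S\sigma\,\mathbf 1\{\sigma\in A\}\big]\ge d/2.$$

We may reveal to the gambler the projection of $v+\zeta$ onto the span of the arms played. Relative to its unweighted law, this observation has density $1+\varepsilon\langle\sigma,\bar v\rangle\ge1/2$, where $\bar v$ is the conditional mean in (9). Flipping $\sigma_i$ changes its law by a $\chi^2$-divergence of at most $8\varepsilon^2\mathbb E\bar v_i^2$.

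Let $\mathbb P_\sigma$ be the law of the history $\mathcal H$ before any given round, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. The inequality $\int\frac{(p-q)^2}{2(p+q)}\le\mathrm{KL}(p\|q)$ and the chain rule give

$$\mathbb E\big|\mathbb E[\sigma\mid\mathcal H]\big|^2\le\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal H,\sigma_{-i}]\big)^2\le\mathbb E\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le8\varepsilon^2\kappa T=\frac d{64}.$$

So any arm played has $\mathbb E\langle S\sigma,a\rangle\le2\sqrt d\cdot\sqrt d/8=d/4$. The regret averaged over $\sigma$ is at least

$$\frac{KT\varepsilon d}{8H}\gtrsim\frac{Kd^{3/2}\sqrt T}{H\sqrt\kappa}.\tag{10}$$

**The first term.** Let $v$ be uniform on $\{\pm\sqrt d\,e_i\}$, let $\zeta=0$, and let $A$ be the cube. Then $H=\sqrt d$ and $\kappa=d$ are admissible, and (10) gives $K\sqrt{dT}$.

**The second term.** Put $Q=(4d)^K$ and $N=4d^2Q$. Draw $v_1,\dots,v_N$ independently from the cube, and let $v$ be uniform on the list of $2N$ vectors $\pm v_l$. With positive probability both of the following hold, and we fix such a list.

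* $S\preceq2I$. Indeed, the expected squared Frobenius norm of $S-I$ is at most $d^2/N\le1/4$.
* For every $s$, the average of any $s$ entries of the list has squared norm $O\big(d/s+\ln(2eN/s)\big)$. This follows from Hoeffding's inequality and a union bound over $s$, the at most $(2eN/s)^s$ subsets, and a $\frac12$-net of the unit sphere of size $5^d$.

Let $\zeta$ be uniform in the unit ball, and let

$$A=\big\{a\in\{\pm1\}^d:\ |\langle v_l,a\rangle|\le\sqrt{2d\ln8N}\ \text{ for all }l\big\}.$$

By Hoeffding's inequ, $A$ contains at least $3/4$ of the cube. We may take $H\lesssim\sqrt{dK\ln4d}$.

It remains to check (9). Let $P$ have rank $k\le K$. The density of $P\zeta$ is at most the ratio of the volumes of the unit balls in dimensions $d-k$ and $d$, which is at most $d^{k/2}$. The observation lies in a $k$-dimensional cube of side $4\sqrt d$. So the pointwise maximum of its $2N$ conditional densities has integral at most $Q$. Equivalently, if $\omega$ is $2N$ times the largest posterior probability of an entry, then $\mathbb E\omega\le Q$.

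The posterior is a mixture of uniform laws on sets of $\lfloor2N/\omega\rfloor\ge N/\omega$ entries. Hence $|\bar v|^2\lesssim d\omega/N+\ln(2e\omega)$. By Jensen's inequality, (9) holds with $\kappa\lesssim K\ln4d$. Now (10) gives $d\sqrt T/\ln4d$. $\blacksquare$

## 4. Conclusions

For affine payoffs observed exactly, the regret of betting $K$ coins is $\tilde O(K\sqrt{dT}+d\sqrt T)$ on every finite arm set. This is tight up to logarithmic factors in the worst case when $T\ge d^3$. The additive separation between stake and exploration thus survives exponentially many arms and adversarial payoffs.

The shared sample is essential. If every coin received a fresh draw of the payoff function, Theorem 2 with one coin and $KT$ rounds would force regret of order $d\sqrt{KT}/\ln4d$ when $KT\ge d^3$. The comparison with fresh samples, which Niculescu-Mizil (2009) uses for independent machines, therefore gives no lower bound for related ones.

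Algorithm 1 uses nonconvex minimization and exponentially large nets, and we have not tried to reduce the power of $\ln T$. Whether the same rate can be reached in polynomial time, given an oracle for linear optimization over $A$, is open.

## References

Abernethy, J., Hazan, E., & Rakhlin, A. (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.

Barak, B., Kothari, P., & Steurer, D. (2017). Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*.

Barnes, L. P., Han, Y., & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research, 21*.

Benedek, G. M., & Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science, 86*.

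Bizeul, P., & Klartag, B. (2025). Distances between non-symmetric convex bodies: Optimal bounds up to polylog. arXiv:2510.20511.

Bubeck, S., Cesa-Bianchi, N., & Kakade, S. M. (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.

Bubeck, S., & Eldan, R. (2015). The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Cesa-Bianchi, N., Gentile, C., & Mansour, Y. (2019). Delay and cooperation in nonstochastic bandits. *Journal of Machine Learning Research, 20*.

Chan, J., Pacchiano, A., Tripuraneni, N., Song, Y. S., Bartlett, P., & Jordan, M. I. (2021). Parallelizing contextual bandits. arXiv:2105.10590.

Dani, V., Hayes, T. P., & Kakade, S. M. (2007). The price of bandit information for online optimization. *NIPS*.

Duchi, J. C., Jordan, M. I., Wainwright, M. J., & Wibisono, A. (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory, 61*.

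Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields, 176*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research, 56*.

Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., & Kawarabayashi, K. (2020). Delay and cooperation in nonstochastic linear bandits. *NeurIPS*.

Jiang, H., Lee, Y. T., & Vempala, S. (2020). A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*.

Lovett, S. (2016). Communication is bounded by root of rank. *Journal of the ACM, 63*.

Niculescu-Mizil, A. (2009). Multi-armed bandits with betting. *ICML/COLT Workshop on On-line Learning with Limited Feedback*.

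Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability, 22*.

Wang, Y., Du, S., Balakrishnan, S., & Singh, A. (2018). Stochastic zeroth-order optimization in high dimensions. *AISTATS*.
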